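# Network games with linear players on arbitrary digraphs: Gradient feedback without extra states for almost all couplings and polynomially bounded disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear quadratic network games whose players are uncertain linear systems, each measuring only the partial gradient of its own cost. The agents satisfy the usual stabilizability, detectability and nonresonance conditions. On acyclic graphs, Guo and De Persis obtained stability and output convergence to the Nash equilibrium with strategies whose order is that of the agent plus that of its internal model. We show that, if the disturbances do not grow exponentially, the same measurement and the same order suffice on every digraph, for all but finitely many values of the coupling strength. The game need not be monotone, and the agents may be identical, unstable and nonminimum phase. Single-output agents use strictly proper strategies, and in that class the order cannot be lowered in general. Other agents may use a direct feedthrough. A second theorem removes the exceptional values, using feedthrough, when the game is strongly monotone, the agents are square, and no positive real pole, zero or internal-model mode is repeated. The gains are chosen jointly, which is shown to be unavoidable for linear time-invariant gradient feedback.

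## 1. Introduction

In sensor networks, power systems and robot formations, the decision of a player is the output of a physical system. A strategy must then stabilize that system while steering its output to a Nash equilibrium (NE). Guo and De Persis (2019) posed this problem for uncertain linear agents with quadratic costs and exosystem disturbances. Their Theorem 1 solves it from the local partial gradient alone. The strategy of agent $i$ has order $n_i+p_is_i$, where $n_i$ and $p_i$ are its state and output dimensions and $s_i$ is the order of one copy of its internal model. However, the graph must be acyclic, so no two players can influence each other. Their Theorem 2 admits cycles by letting neighbors exchange observer outputs.

Other NE seeking designs also use more than the local gradient. Romano and Pavel (2020) treat multi-integrators, and Cai et al. (2021) combine state feedback with passivity. Wang et al. (2026) give a data-driven design based on state feedback, consensus estimates and the feasibility of semidefinite programs. Wen et al. (2026) avoid communication for fully actuated agents that sense their own states and the actions of their peers.

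Gradient feedback is a decentralized control problem, a viewpoint that Toonsi and Shamma (2023) also take for learning in games. Solvability with unrestricted order is governed by fixed modes (Wang and Davison, 1973; Davison, 1976a). The standard construction of Corfmat and Morse (1976), however, gives one station a compensator for the whole network. Anderson and Linnemann (1987) share the order between two scalar channels for almost all plants. Ravi et al. (1995) study when the decentralized pole placement map is onto, chiefly over the complex numbers, and Wang (2002) bounds the orders for generic plants. Results for generic plants do not cover network games, whose plants are highly structured and often have repeated poles and zeros.

This paper makes three contributions.

First, for disturbances without exponential growth, Theorem 1 attains the order $n_i+p_is_i$ on arbitrary digraphs, whenever one polynomial in the coupling matrices is nonzero. This polynomial equals one on every acyclic graph. No genericity of the agents and no monotonicity are assumed. The main tool is a real pole placement theorem with exactly as many parameters as poles (Proposition 2), which to our knowledge is new.

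Second, Theorem 2 attains this order, with feedthrough, for every strongly monotone game. It requires square agents and no repeated positive real pole, zero or internal-model mode.

Third, we show that the order is exactly optimal for strictly proper single-output strategies. We also show that exceptional couplings exist among nonmonotone games, and that linear strategies cannot in general be designed agent by agent once there is a cycle.

Both theorems are existence results. They leave open whether the same order suffices for a monotone game that is exceptional in Theorem 1 and whose agents violate the hypothesis of Theorem 2.

Several ideas are borrowed. Eremenko and Gabrielov (2002) use topological degree in real pole placement. Perturbation of a degenerate compensator goes back to Leventides and Karcanias (1995) and Rosenthal and Wang (1996). Low-gain insertion of internal models is due to Davison (1976b).

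Section 2 states the problem, Section 3 constructs the strategies, and Section 4 gives examples and lower bounds. Section 5 concludes, and the Appendix proves a genericity lemma.

*Notations.* $\mathcal P_k$ is the space of real polynomials of degree at most $k$, and $\mathcal P_{-1}=\{0\}$. Its elements are also viewed as binary forms of degree $k$, so a vanishing top coefficient means a root at infinity. Coprime forms have no common complex root, infinity included. The symbols $\operatorname{col}$ and $\operatorname{blockdiag}$ denote stacking and block diagonal arrangement.

## 2. Game formulation and preliminaries

This section recalls the game and reduces NE seeking to stabilization with an internal model.

### 2.1. Game formulation

Agent $i\in\mathcal I=\{1,\dots,N\}$ obeys

$$\dot x_i=A_i(\mu_i)x_i+B_i(\mu_i)u_i+P_i(\mu_i)w_i,\qquad y_i=C_i(\mu_i)x_i,\qquad \dot w_i=S_iw_i,\tag{1}$$

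with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^{p_i}$. The vector $\mu_i$ lists additive perturbations of all entries of the nominal matrices $A_i,B_i,P_i,C_i$. The cost is

$$J_i=y_i^{\mathsf T}R_{ii}y_i+Q_{ii}y_i+q_i+\sum_{j\ne i}\big(y_i^{\mathsf T}R_{ij}y_j+y_j^{\mathsf T}Q_{ij}y_j\big),$$

where $\bar R_{ii}=R_{ii}+R_{ii}^{\mathsf T}$ is positive definite. The partial gradients $e_i=\nabla_iJ_i$ stack to

$$e=\bar Ry+\bar Q,\qquad \bar R=\operatorname{blockdiag}(\bar R_{ii})+E,\qquad \bar Q=\operatorname{col}(Q_{ii}^{\mathsf T}).$$

The *coupling matrix* $E$ has off-diagonal blocks $R_{ij}$ and zero diagonal blocks. The graph has an edge from $j$ to $i\ne j$ when $R_{ij}\ne0$. If $\bar R$ is nonsingular, the unique NE is $y^*=-\bar R^{-1}\bar Q$.

Let $\phi_i$ be the minimal polynomial of $\widetilde S_i=\operatorname{blockdiag}(S_i,0)$, and let $s_i=\deg\phi_i$. The assumptions on the agents are those of Guo and De Persis (2019).

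**Assumption 2.1.** Every eigenvalue of $S_i$ has nonnegative real part.

**Assumption 2.2.** Each triple $(A_i,B_i,C_i)$ is stabilizable and detectable.

**Assumption 2.3.** At every root $\sigma$ of $\phi_i$, the matrix $\begin{bmatrix}A_i-\sigma I&B_i\\C_i&0\end{bmatrix}$ has full row rank.

Write $\phi_i=\phi_i^0\phi_i^+$, where $\phi_i^0$ collects the roots on the imaginary axis, and put $s_i^+=\deg\phi_i^+$. For steps, ramps and sinusoids, $s_i^+=0$.

**Problem 1.** Find real strategies

$$\dot\eta_i=M_{i1}\eta_i+M_{i2}e_i,\qquad u_i=K_i\eta_i+D_ie_i\tag{2}$$

such that, for all sufficiently small $\mu=\operatorname{col}(\mu_i)$,

(i) the closed-loop state matrix is Hurwitz, and

(ii) $y(t)\to y^*$ from every initial condition of (1) and (2).

The *order* of (2) is $\dim\eta_i$. The strategy is *strictly proper* if $D_i=0$.

### 2.2. Preliminaries

By detectability, the first $n_i$ columns of the matrix in Assumption 2.3 are independent, so $p_i$ further columns complete them to a basis. Hence, for almost every $V_i\in\mathbb R^{m_i\times p_i}$,

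$$\det\begin{bmatrix}A_i-\sigma I&B_iV_i\\C_i&0\end{bmatrix}\ne0\quad\text{whenever }\phi_i(\sigma)=0.\tag{3}$$

**Definition 1 (Internal model).** Strategy (2) *contains an internal model* if, for some $V_i$ satisfying (3), every input $u_i=V_i\upsilon$ with $\phi_i(d/dt)\upsilon=0$ is a response of (2) with $e_i\equiv0$.

**Proposition 1.** *Suppose that every strategy contains an internal model and that the nominal closed-loop matrix is Hurwitz. Then $\bar R$ is nonsingular and the strategies solve Problem 1.*

*Proof.* Stability and (3) persist for small $\mu$. By Huang (2004, Theorem 1.9), condition (3) makes the regulator equations

$$X\widetilde S_i=A_i(\mu_i)X+B_i(\mu_i)V_iU+[P_i(\mu_i)\ \ 0],\qquad C_i(\mu_i)X=[0\ \ \bar y_i]$$

solvable for every constant $\bar y_i$. The input $V_iU\operatorname{col}(w_i,1)$ holds the output at $\bar y_i$, and the strategy generates this input with $e_i\equiv0$. Thus, whenever $\bar R\bar y+\bar Q=0$, the closed loop has a solution with $y\equiv\bar y$.

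Apply this first with $\bar Q=0$ and $w=0$. Stability forces $\ker\bar R=0$. Then take $\bar y=y^*$. Every solution with the same disturbance approaches the one just found. ∎

The next lemma moves modes off the boundary of the stability region.

**Lemma 1.** *Let $\chi,\kappa$ be real polynomials, with $\kappa$ monic of degree $k$. Let $\Psi$ be a linear map from $\mathbb R^k$ to real polynomials such that $r\mapsto\Psi(r)\bmod\kappa$ is bijective. For every real monic $\kappa'$ of degree $k$ near $\kappa$, there are $r$ and $\chi'$ with*

$$\kappa\chi+\Psi(r)=\kappa'\chi',$$

*and $\chi'\to\chi$ as $\kappa'\to\kappa$.*

*Proof.* Quotients and remainders depend continuously on a monic divisor. Hence $r\mapsto\Psi(r)\bmod\kappa'$ stays bijective, while $\kappa\chi\bmod\kappa'$ tends to zero. The vector $r$ that cancels this remainder tends to zero, and so the quotient tends to $\chi$. ∎

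## 3. Distributed game strategies

Two constructions are given. The first admits all agents satisfying Assumptions 2.1–2.3 and excludes a thin set of couplings. The second admits all strongly monotone games and restricts the agents.

### 3.1. General agents and almost all couplings

Fix integers $\nu_1,\dots,\nu_N\ge1$ with sum $n$. A pair $v_i=(c_i,d_i)\in\mathcal P_{\nu_i}\times\mathcal P_{\nu_i-1}$ represents the scalar compensator $d_i/c_i$. Let $\mathcal M$ be the vector space of families $\pi=(\pi_T)_{T\subseteq\mathcal I}$ with $\pi_T\in\mathcal P_{n+|T|}$, and set

$$\chi_\pi(v)=\sum_{T\subseteq\mathcal I}\pi_T\prod_{i\in T}d_i\prod_{i\notin T}c_i\ \in\mathcal P_{2n}.\tag{4}$$

Call $\pi$ *nondegenerate* if $\chi_\pi(v)\ne0$ whenever all $v_i$ are nonzero, complex coefficients being allowed.

**Proposition 2 (Real pole placement).** *Let $\pi$ be nondegenerate, and let $\chi^*$ be a real monic polynomial of degree $2n$ with simple nonreal roots. Then there is a real $v$ with $\chi_\pi(v)=\chi^*$.*

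*Proof.* We construct a domain on which the problem has a Brouwer degree independent of $\pi$, and then compute that degree for a decoupled system.

*Step 1: a sign for compensators.* Let $\Sigma_i$ be the closed set of pairs $v_i$ with a common root in $\mathbb R\cup\{\infty\}$. One of the forms $c_i,d_i$ has even degree and the other has odd degree. Call them $g_{\rm ev}$ and $g_{\rm od}$. For $v_i\notin\Sigma_i$, the function

$$\gamma(\vartheta)=(g_{\rm ev}+\mathrm i\,g_{\rm od})(\cos\vartheta,\sin\vartheta)$$

never vanishes, and its values at antipodal points are conjugate. Follow a continuous argument of $\gamma$ along the half circle from $(1,0)$ to $(-1,0)$. Its end values $\alpha_0,\alpha_1$ satisfy $e^{\mathrm i(\alpha_0+\alpha_1)}=1$. Define

$$\operatorname{sg}(v_i)=e^{\mathrm i(\alpha_0+\alpha_1)/2}\in\{1,-1\}.$$

This sign does not depend on the branch of the argument. It is locally constant and invariant under positive scaling. Negating $v_i$ adds a half turn to both end values, so $\operatorname{sg}(-v_i)=-\operatorname{sg}(v_i)$.

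Let $\Omega_i$ be the set of unit vectors $v_i\notin\Sigma_i$ with $\operatorname{sg}(v_i)=1$. Then $\Omega=\prod_i\Omega_i$ is open in a product of spheres, which is a compact oriented manifold of dimension $2n$. Consider

$$f_\pi:\overline\Omega\to\mathcal P_{2n}/\mathbb R\chi^*\cong\mathbb R^{2n},\qquad f_\pi(v)=[\chi_\pi(v)].$$

At a point of $\partial\Omega$, some $v_i$ lies in $\Sigma_i$, so $\chi_\pi(v)$ vanishes somewhere on $\mathbb R\cup\{\infty\}$. Since $\chi^*$ does not, a boundary zero of $f_\pi$ must satisfy $\chi_\pi(v)=0$.

Let $\mathcal W\subset\mathcal M$ consist of those $\pi$ for which $\chi_\pi(v)=0$ at a tuple of real unit vectors with some $v_i\in\Sigma_i$. This set is closed and semialgebraic. On its complement, $\deg(f_\pi,\Omega,0)$ is defined and locally constant.

*Step 2: $\mathcal W$ has codimension at least two.* Given such a tuple, divide each $v_i$ by the greatest common divisor of its two forms. This gives coprime real pairs $v_i'\in\mathcal P_{k_i}\times\mathcal P_{k_i-1}$ with $k=\sum_ik_i\le n-1$. Expression (4), evaluated at $v'$, vanishes in $\mathcal P_{n+k}$.

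For fixed $v'$, the linear map $\pi\mapsto\chi_\pi(v')$ is onto $\mathcal P_{n+k}$. Indeed, coprimeness and a dimension count give

$$\mathcal P_l=c_i'\,\mathcal P_{l-k_i}+d_i'\,\mathcal P_{l-k_i+1}\qquad(l\ge2k_i).$$

Apply this for $i=1,\dots,N$, starting from $l=n+k$. At step $i$, every degree involved is at least $n+k_i\ge2k_i$.

Each $v'$ therefore imposes $n+k+1$ independent conditions on $\pi$. The normalized tuples $v'$ form a set of dimension $2k$. Taking the finite union over $(k_i)$ gives

$$\operatorname{codim}\mathcal W\ge\min_{k\le n-1}\,(n+k+1-2k)=2.$$

Hence $\mathcal M\setminus\mathcal W$ is connected, and the degree is constant on it.

*Step 3: the degree is nonzero.* Choose coprime forms $a_i\in\mathcal P_{\nu_i}$ and $b_i\in\mathcal P_{\nu_i+1}$, and put

$$\pi_T^0=\prod_{i\in T}b_i\prod_{i\notin T}a_i.\tag{5}$$

Then $\chi_{\pi^0}(v)=\prod_ih_i$, where $h_i=a_ic_i+b_id_i$. The map $v_i\mapsto h_i$ is a linear isomorphism onto $\mathcal P_{2\nu_i}$, also over $\mathbb C$. Thus $\pi^0$ is nondegenerate.

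The positive definite forms $h_i$ make up a convex cone whose preimage misses $\Sigma_i$, so the sign is constant there. After negating $(a_i,b_i)$ if necessary, it equals $1$ on positive forms and $-1$ on negative forms. The zeros of $f_{\pi^0}$ in $\Omega$ therefore correspond to the factorizations of $\chi^*$ into real monic factors of degrees $2\nu_i$. There are $n!/\prod_i\nu_i!$ of them.

All these zeros lie in the connected chart where each $h_i$ is scaled to be monic. In this chart $f_{\pi^0}$ is a positive multiple of $\prod_ih_i-\chi^*$. The Jacobian of multiplication is $\pm\prod_{i<j}\operatorname{Res}(h_i,h_j)$, with a sign depending only on the degrees. Each resultant is a product of numbers $|h_j(\alpha)|^2>0$, one for each conjugate pair of roots of $h_i$. All zeros thus have the same index, and the degree is $\pm n!/\prod_i\nu_i!$.

A nondegenerate $\pi$ lies outside $\mathcal W$, so $\chi_\pi(v)=\tau\chi^*$ for some $v\in\Omega$. Nondegeneracy gives $\tau\ne0$, and rescaling $v_1$ completes the proof. ∎

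**Remark 3.1** (*Real and complex solutions*). Over $\mathbb C$, such a statement follows from the projective methods of Ravi et al. (1995). The complex solution count $(2n)!/\prod_i(2\nu_i)!$ is even as soon as two orders coincide, so parity does not provide a real solution. The sign in Step 1 does.

We can now state the main result.

**Theorem 1 (Gradient feedback on arbitrary digraphs).** *Fix the matrices $R_{ii}$ and agents satisfying Assumptions 2.1–2.3. There is a real polynomial $\Delta$ in the entries of $E$ with the following properties.*

*(i) $\Delta(E)=1$ whenever the graph is acyclic.*

*(ii) If $\Delta(E)\ne0$, then $\bar R$ is nonsingular and Problem 1 has a solution with*

$$\dim\eta_i\le n_i+p_is_i+p_is_i^+\qquad\text{for all }i.$$

*(iii) In this solution, $D_i=0$ for every agent with $p_i=1$. The same holds for every agent with $s_i^+=0$ whose eigenvalues in the closed right half-plane have geometric multiplicity one.*

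*In particular, for every $E$, conclusions (ii) and (iii) hold for the coupling $tE$ for all but finitely many $t\in\mathbb R$.*

*Proof.* *Step 1: growing modes.* Fix $V_i$ satisfying (3). Let $(\Gamma_i^+,G_i^+)$ consist of $p_i$ copies of an observable single-output pair with characteristic polynomial $\phi_i^+$. Extend the agent by

$$\dot\zeta_i^+=G_i^+\zeta_i^++u_i^+,\qquad u_i=u_i^0+V_i\Gamma_i^+\zeta_i^+.$$

The extended agent has order $n_i+p_is_i^+$ and input $\tilde u_i=\operatorname{col}(u_i^0,u_i^+)$, and it is stabilizable. It is also detectable. An unstable unobservable eigenvector with $\zeta_i^+\ne0$ would contradict (3), and one with $\zeta_i^+=0$ would contradict Assumption 2.2.

*Step 2: one scalar loop per agent.* Discard the uncontrollable and unobservable modes of the extended agent. They are stable and are unaffected by the feedback in this step.

A minimal system can be made cyclic by static output feedback, after which it is controllable from one combination of inputs and observable from one combination of outputs (Brasch and Pearson, 1970). Apply this with the output $\bar R_{ii}y_i$. It gives a gain $K_i^0$, vectors $f_i,g_i$, and a minimal scalar system of order $1\le\nu_i\le n_i+p_is_i^+$. Use

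$$\tilde u_i=K_i^0e_i+f_i\,\frac{d_i(s)}{c_i(s)}\,g_i^{\mathsf T}e_i.\tag{6}$$

In the cases listed in (iii), every unstable eigenvalue of the extended agent has geometric multiplicity one. For $p_i=1$ this follows from detectability. A generic $f_i$ then makes the agent stabilizable from one input, with nonzero transfer function. We take the minimal part of that single-input system, which is already cyclic, and set $K_i^0=0$.

For any $E$, closing the static loops in (6) yields a system $(\tilde A,\tilde B,\tilde C)$ of order $n=\sum_i\nu_i$ with $N$ scalar channels. Define $\pi(E)$ by

$$\det\big(sI-\tilde A-\tilde B\operatorname{diag}(k_1,\dots,k_N)\tilde C\big)=\sum_T\pi_T(E)\prod_{i\in T}k_i.$$

The family $\pi(E)$ is polynomial in $E$, and $\deg\pi_T\le n-|T|$. For monic $c_i$ of degree $\nu_i$, the characteristic polynomial under (6) is $\chi_{\pi(E)}(v)$. By minimality, $\pi(0)$ has the form (5) and is nondegenerate.

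The degenerate complex families form an algebraic set, because the pairs $v_i$ range over projective spaces. Some polynomial $\Lambda$ therefore vanishes on this set but not at $\pi(0)$. Put $\Delta_0(E)=|\Lambda(\pi(E))|^2$.

If $\Delta_0(E)\ne0$, apply Proposition 2 with a Hurwitz $\chi^*$. The coefficient of $s^{2n}$ in $\chi_{\pi(E)}(v)$ is the product of the top coefficients of the $c_i$. Thus $\deg c_i=\nu_i$, every $d_i/c_i$ is strictly proper, and (6) stabilizes the network.

*Step 3: modes on the imaginary axis.* Factor $\phi_i^0$ into pairwise coprime factors of the form $s^k$ or $(s^2+\varpi^2)^k$. For each agent $i$, each such factor $\kappa$, and each column $f$ of $V_i$, we add to $u_i$ a term

$$f\,\frac{r(s)}{\kappa(s)}\,g^{\mathsf T}e_i,\qquad\deg r<\deg\kappa,\tag{7}$$

realized in observer canonical form. The terms are added one at a time.

After $\ell$ additions, let $\theta$ collect the coefficients of the monic $c_i$, the $d_i$, and the numerators already added. Let $\chi(s;E,\theta)$ be the full closed-loop characteristic polynomial. Assume inductively that there is a polynomial $\Delta_\ell$, with $\Delta_\ell(0)\ne0$, such that a stabilizing $\theta$ exists whenever $\Delta_\ell(E)\ne0$.

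Let $\sigma$ be a root of the next factor $\kappa$. Choose $\theta^0$ that is stabilizing for $E=0$ and has $c_i(\sigma)\ne0$. In that closed loop, add the signal $fe^{\sigma t}$ to $u_i$. We claim that the steady-state response of $e_i$ is nonzero.

Otherwise $y_i=0$ in steady state. The only strategy states that could then be nonzero belong to earlier terms (7) with the same $\kappa$, and these act through other columns of $V_i$. The total input would be $V_i\alpha e^{\sigma t}$ with $\alpha\ne0$, contradicting (3).

Choose a coordinate vector $g$ that detects this response. Let $\psi/\chi$ be the closed-loop transfer function from the added scalar input to $g^{\mathsf T}e_i$. Then $\psi$ is polynomial in $(s,E,\theta)$, has lower degree in $s$ than $\chi$, and satisfies $\psi(\sigma;0,\theta^0)\ne0$. Set

$$\Delta_{\ell+1}(E)=\Delta_\ell(E)\,|\psi(\sigma;E,\theta^0)|^2.$$

Suppose $\Delta_{\ell+1}(E)\ne0$. Then $\psi(\sigma;E,\cdot)$ is a nonzero polynomial, so it is nonzero at some point of the open set of stabilizing $\theta$. Adding (7) changes the characteristic polynomial to $\kappa\chi-r\psi$, and $\psi$ is coprime to $\kappa$. Lemma 1, with a Hurwitz $\kappa'$ near $\kappa$, makes this polynomial Hurwitz. The induction is complete.

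*Step 4: conclusion.* The free responses of $\zeta_i^+$ and of the terms (7) generate all inputs required in Definition 1. The order is $\nu_i+p_is_i$, and the only feedthrough comes from $K_i^0$. Proposition 1 proves (ii) and (iii).

On an acyclic graph, all the closed-loop matrices above are block triangular after relabeling. Hence $\pi(E)$ and every $\psi$ equal their values at $E=0$. Dividing the last $\Delta_\ell$ by its value at zero gives $\Delta$ and proves (i). Finally, $t\mapsto\Delta(tE)$ is a polynomial that equals one at $t=0$. ∎

The disturbance-free case has a simple form.

**Corollary 1.** *Let single-output agents satisfy Assumptions 2.2 and 2.3, with constant disturbances or none. For every $E$ and all but finitely many $t$, the game with coupling $tE$ admits strictly proper solutions of Problem 1 of orders at most $n_i+1$.*

### 3.2. Strongly monotone games

No coupling has to be excluded under the following two conditions.

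**Assumption 3.1.** The matrix $\bar R+\bar R^{\mathsf T}$ is positive definite.

**Assumption 3.2.** Every agent has $m_i=p_i$, and the polynomial

$$\prod_{i\in\mathcal I}\phi_i(s)^{p_i}\,\det(sI-A_i)\,\det\begin{bmatrix}A_i-sI&B_i\\C_i&0\end{bmatrix}\tag{8}$$

has no multiple root in $(0,\infty)$.

Nonreal roots and roots at zero may have any multiplicity. An agent with extra inputs may first be made square by any constant input matrix that preserves the assumptions.

**Theorem 2 (Gradient feedback without exceptional couplings).** *Under Assumptions 2.1–2.3, 3.1 and 3.2, Problem 1 has a solution (2) with $\dim\eta_i=n_i+p_is_i$ on every digraph.*

*Proof.* The closed-loop matrix is block triangular with respect to the strongly connected components, and each component inherits the assumptions. By Proposition 1, it suffices to stabilize a strongly connected network by strategies containing internal models. We set $\mu$, $w$ and $\bar Q$ to zero.

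*Step 1: the strategy.* Choose $\omega>0$ such that $-\omega$ is not a root of (8), and write $\partial=d/dt+\omega$. Omitting the agent index, define

$$\mathsf A=(A+\omega I)^{-1},\qquad\mathsf B=-\mathsf AB,\qquad\mathsf C=C\mathsf A.$$

The matrix $C\mathsf B$ is invertible, so a change of input coordinates makes it the identity. With $\mathsf Z=\mathsf A-\mathsf B\mathsf C$, the agent becomes

$$x=\mathsf Z\,\partial x+\mathsf By,\qquad y=\mathsf C\,\partial x+u.$$

Let $(\Gamma,G)$ consist of $p$ copies of an observable single-output pair with characteristic polynomial $\phi$, and put $\mathsf G=(G+\omega I)^{-1}$. Consider the implicit strategy

$$\begin{aligned}
\hat x&=\mathsf Z\,\partial\hat x+\mathsf B\hat y-H_1e,&\qquad \hat y&=Le+F\,\partial\hat x,\\
\zeta&=\mathsf G\,\partial\zeta+H_2e,&u&=\hat y-\mathsf C\,\partial\hat x+\Gamma\,\partial\zeta.
\end{aligned}\tag{9}$$

It has $n_i+p_is_i$ states. For $e=0$ and $\hat x=0$, it reduces to $\dot\zeta=G\zeta$ and $u=\Gamma(G+\omega I)\zeta$, so it contains an internal model.

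Put $\xi=\operatorname{col}(x-\hat x,\zeta)$, $H=\operatorname{col}(H_1,H_2)$, $\Pi=[I\ \ 0]$, and

$$\mathcal A=\begin{bmatrix}\mathsf A&\mathsf B\Gamma\\0&\mathsf G\end{bmatrix},\qquad\mathcal C=[\mathsf C\ \ \Gamma].$$

Substitution gives

$$\xi=\mathcal A\,\partial\xi+He,\qquad x=\mathsf Z\,\partial x+\mathsf By,\qquad y=Le+F\,\partial x+(\mathcal C-F\Pi)\,\partial\xi.$$

From now on these symbols denote the block diagonal matrices of the network. Define

$$M(z)=I-L\bar R-(\mathcal C-F\Pi)(zI-\mathcal A)^{-1}H\bar R-F(zI-\mathsf Z)^{-1}\mathsf B,$$

$$\chi(z)=\det(zI-\mathcal A)\,\det(zI-\mathsf Z)\,\det M(z).$$

Let $d=\sum_i(2n_i+p_is_i)$. By a Schur complement, the determinant of the closed-loop equations is a nonzero constant times $(s+\omega)^d\chi(1/(s+\omega))$.

The map $z=1/(s+\omega)$ sends the closed right half-plane, with infinity, onto the closed disc $\mathbb D$ with diameter $[0,1/\omega]$. Suppose that $\chi$ has no zero in $\mathbb D$. Then the closed-loop determinant is Hurwitz and has full degree $d$. In the original coordinates, the coefficient matrix of the derivatives is block triangular, with diagonal blocks $I$, $\mathsf Z+\mathsf BF$ and $\mathsf G$. Full degree makes $\mathsf Z+\mathsf BF$ invertible, so (9) can be written in the form (2).

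It remains to make $\chi$ zero-free on $\mathbb D$.

*Step 2: parameters attached to Jordan blocks.* The eigenvalues of $\mathcal A$ and the nonzero eigenvalues of $\mathsf Z$ are the images of the roots of (8), with multiplicities. A *block* $\beta$ is a Jordan block of some $\mathcal A_i$ or $\mathsf Z_i$ whose eigenvalue $\lambda_\beta$ lies in $\mathbb D$ and has nonnegative imaginary part. Let $k_\beta$ be its size. Let $\kappa_\beta$ be $(z-\lambda_\beta)^{k_\beta}$, multiplied by its conjugate if $\lambda_\beta$ is nonreal.

Give each block a real direction $\mathbf f_\beta$, supported on the output coordinates of its agent, and a complex polynomial $r_\beta$ of degree less than $k_\beta$. For real $\lambda_\beta$, the polynomial and the Jordan chain are taken real.

- For a block of $\mathcal A_i$, let $v_\beta$ generate its chain. Add $r_\beta(\mathcal A)v_\beta\mathbf f_\beta^{\mathsf T}$ to $H$, and put
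$$\mathbf c_\beta=\mathcal C(\mathcal A-\lambda_\beta I)^{k_\beta-1}v_\beta,\qquad\mathbf b_\beta^{\mathsf T}=\mathbf f_\beta^{\mathsf T}\bar R.$$
- For a block of $\mathsf Z_i$, let $v_\beta^{\mathsf T}$ generate its left chain. Add $\mathbf f_\beta v_\beta^{\mathsf T}r_\beta(\mathsf Z)$ to $F$, and put
$$\mathbf c_\beta=\mathbf f_\beta,\qquad\mathbf b_\beta^{\mathsf T}=v_\beta^{\mathsf T}(\mathsf Z-\lambda_\beta I)^{k_\beta-1}\mathsf B.$$

Both matrices start from zero, and conjugate terms are added for nonreal blocks. Thus $H$ and $F$ are real and block diagonal.

For a set $T$ of blocks with a common eigenvalue, collect these vectors as the columns of $\mathbf c_T$ and $\mathbf b_T$, and define

$$\Phi_T=\det\begin{bmatrix}I-L\bar R&\mathbf c_T\\\mathbf b_T^{\mathsf T}&0\end{bmatrix}.\tag{10}$$

By Lemma 2 in the Appendix, we can fix $L$ and the directions so that $\Phi_T\ne0$ for all nonempty $T$. We also require $\det(I-L\bar R)=0$ if some block lies in the interior of $\mathbb D$, and $\det(I-L\bar R)\ne0$ otherwise.

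Let $\mathcal K$ be a set of *active* blocks, with $r_\beta=0$ for the others. Put $\chi_{\mathcal K}=\det M\prod_{\beta\in\mathcal K}\kappa_\beta$, and let $\mathcal K_\lambda$ be the set of active blocks at $\lambda$.

For a square matrix $X$ and a polynomial $r$, the expression $(zI-X)^{-1}(r(X)-r(z)I)$ is polynomial in $z$. Therefore, near $\lambda$,

$$M(z)=M_0(z,r)-\sum_{\beta\in\mathcal K_\lambda}\frac{r_\beta(z)}{(z-\lambda)^{k_\beta}}\,\mathbf c_\beta(z,r)\,\mathbf b_\beta(z,r)^{\mathsf T}.$$

The three coefficient functions are holomorphic in $z$ and polynomial in the real coordinates of $r$. At $(\lambda,0)$ they equal $I-L\bar R$, $\mathbf c_\beta$ and $\mathbf b_\beta$. Expanding in the rank-one terms gives

$$\chi_{\mathcal K}(z)=\sum_{T\subseteq\mathcal K_\lambda}\varphi_T(z,r)\prod_{\beta\in T}r_\beta(z)\prod_{\beta\in\mathcal K_\lambda\setminus T}(z-\lambda)^{k_\beta},\tag{11}$$

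where $\varphi_T$ has the same regularity and $\varphi_T(\lambda,0)$ is a nonzero multiple of $\Phi_T$. In particular, $\chi_{\mathcal K}$ is a real polynomial.

*Step 3: interior blocks.* Activate all interior blocks. If there are none, $\chi_{\mathcal K}$ is already a nonzero constant. Otherwise put $k_\lambda=\sum_{\beta\in\mathcal K_\lambda}k_\beta$. For $t\in[0,1]$, replace $\varphi_T(z,r)$ by $\varphi_T(z,tr)$ in (11). Let $\Theta_t(r)$ list the resulting Taylor polynomials of degree less than $k_\lambda$ at the points $\lambda$. This is a map between real spaces of equal dimension, and $\Theta_t(0)=0$.

This zero is isolated, uniformly in $t$. For small $r\ne0$, choose $\lambda$ such that $T^*=\{\beta\in\mathcal K_\lambda:r_\beta\ne0\}$ is nonempty. Terms with $T\not\subseteq T^*$ vanish. The term $T^*$ has strictly smaller order at $\lambda$ than every other term, and this order is less than $k_\lambda$. Hence $\Theta_t(r)\ne0$.

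The map $\Theta_0$ is a product over the points $\lambda$. At a nonreal point, its factor is holomorphic with an isolated zero, so it has positive local degree. At a real point, Assumption 3.2 leaves a single block of size one, and the factor is a linear isomorphism. Thus $\Theta_1$ has nonzero local degree, and its image contains a neighborhood of zero.

Choose $r$ so that all the listed Taylor polynomials equal one small real constant $\delta\ne0$. Since $\det M(\infty)=0$, we have $\deg\chi_{\mathcal K}<\sum_{\beta\in\mathcal K}\deg\kappa_\beta$. Hermite interpolation then gives $\chi_{\mathcal K}\equiv\delta$.

*Step 4: boundary blocks.* Suppose that $\chi_{\mathcal K}$ has no zero in $\mathbb D$. Activate one more block $\beta$, at a point $\lambda\in\partial\mathbb D$. It changes $M$ by a rank-one matrix with one fixed factor, so

$$\chi_{\mathcal K\cup\{\beta\}}=\kappa_\beta\chi_{\mathcal K}+\Psi(r_\beta)$$

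with $\Psi$ linear over $\mathbb R$. By (11), $\Psi(r_\beta)\equiv r_\beta\psi$ modulo $(z-\lambda)^{k_\beta}$, where

$$\psi(\lambda)=\varphi_{\mathcal K_\lambda\cup\{\beta\}}(\lambda,r)\big|_{r_\beta=0}\ \prod_{\beta'\in\mathcal K_\lambda}r_{\beta'}(\lambda).$$

This is a nonzero polynomial in the earlier parameters. A small perturbation of them gives $\psi(\lambda)\ne0$ and keeps $\chi_{\mathcal K}$ zero-free on $\mathbb D$. Then $\Psi\bmod\kappa_\beta$ is bijective. Apply Lemma 1 with a nearby $\kappa'$ whose roots lie outside $\mathbb D$. The new polynomial is zero-free on $\mathbb D$.

When all blocks are active, $\chi$ is $\chi_{\mathcal K}$ times factors with roots outside $\mathbb D$. ∎

**Remark 3.2** (*Information used online*). In both theorems, agent $i$ reads only $e_i$. It neither measures $y_i$ separately nor receives any compensator variable.

## 4. Examples and lower bounds

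Consider first the planar sensor robots of Guo and De Persis (2019), for which $n_i=4$, $p_i=2$ and $s_i=3$. Polynomial (8) has no positive root. On an undirected graph with Laplacian $\mathcal L$, the matrix $\bar R=2(I+\mathcal L)\otimes I_2$ is positive definite. Theorem 2 gives strategies of order ten, without the exchange of observer outputs used in that paper.

Next, take any number of identical undisturbed agents with transfer function $(s-2)/((s-1)(s+1))$. These violate Assumption 3.2 when $N\ge2$. Corollary 1 still gives strictly proper strategies of order three on any digraph, for all but finitely many coupling strengths.

The order is optimal already for one agent. The next result is an internal-model counterpart of known lower bounds for stabilization (Smith, 1986).

**Proposition 3 (Optimal order).** *Let $N=1$, $J_1=\frac12y_1^2+y_1$ and $n\ge2$, and let $S_1$ have simple imaginary eigenvalues. Let the agent be a minimal realization of $(s-1-\varepsilon)^{n-1}/(s-1)^n$. For all small $\varepsilon>0$, every solution of Problem 1 has order at least $n+s_1-1$. Every strictly proper solution has order at least $n+s_1$.*

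*Proof.* Write the strategy as $d/c$, with $c=\det(sI-M_{11})$. The closed-loop polynomial and the error are

$$\chi=(s-1)^nc-(s-1-\varepsilon)^{n-1}d,\qquad e=\frac c\chi\Big[(s-1)^n\bar Q+C\operatorname{adj}(sI-A)P(\mu)w\Big].$$

Regulation for all $w(0)$ and all small perturbations of $P$ forces $\phi_1$ to divide $c$.

If either claim fails along a sequence $\varepsilon\to0$, the orders are bounded and $\deg d\le n+s_1-2$. Normalize $(c,d)$ and pass to a nonzero limit $(c_*,d_*)$. The limit of $\chi$ vanishes at $s=1$, so it vanishes identically by Hurwitz's theorem. Hence $d_*=(s-1)c_*\ne0$, and $s_1$ roots of $d$ approach the roots of $\phi_1$.

Now put $s=1+\varepsilon x$. Normalize the pair $(\varepsilon c(1+\varepsilon x),\,d(1+\varepsilon x))$ and pass to a nonzero limit $(c_0,d_0)$. The $s_1$ roots just found escape to infinity, so $\deg d_0\le n-2$. All roots of $\chi$ escape as well, so $x^nc_0-(x-1)^{n-1}d_0$ is constant.

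Differentiation shows that $x^{n-1}$ divides $(n-1)d_0+(x-1)d_0'$. The degree bound forces $d_0=0$, and then $c_0=0$, a contradiction. ∎

The exceptional set in Theorem 1 cannot be dropped. Take two agents with transfer function $1/(s-1)$, a third with $(s-1)/(s+1)^2$, and

$$\bar R=\begin{bmatrix}1&t&0\\t&1&t\\0&t&1\end{bmatrix}.$$

For strategies $d_i/c_i$ of any order, the closed-loop polynomial at $s=1$ equals $4(1-t^2)\,d_1(1)d_2(1)c_3(1)$. At $t=1$ the game has a unique NE, but no strategy (2) is stabilizing.

Finally, the acyclic design of Guo and De Persis uses only local models, whereas ours selects the gains jointly. An avoidance argument of the kind used in simultaneous stabilization (Blondel, 1994) shows that this change is necessary.

**Proposition 4 (Joint design).** *Fix $\bar R=\begin{bmatrix}2&1\\1&2\end{bmatrix}$, and consider the models $(s-b)/((s-a)(s+1))$ with distinct $a,b>0$. No assignment of a strategy (2) to each model stabilizes every pair of models.*

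*Proof.* Suppose such an assignment exists. Let $l_{a,b}$ be the product of the transfer functions of the model and its strategy. Stability excludes unstable cancellations, so $l_{a,b}(a)=\infty$ and $l_{a,b}(b)=0$. It also gives, on the Riemann sphere,

$$l_{a,b}(s)\ne\frac{1-2l_{a',b'}(s)}{2-3l_{a',b'}(s)}\qquad(\operatorname{Re}s>0).$$

The choices $(a',b')=(1,2),(2,3),(3,1)$ give three distinct rational functions on the right. Fix $a>0$ and a disc around it on which their values are finite and distinct.

The cross ratio of $l_{a,b}$ with these three functions omits $0$, $1$ and $\infty$. By Montel's theorem, the family $(l_{a,b})_b$ is spherically equicontinuous at $a$. Its values at $a$ and $b$ contradict this as $b\to a$. ∎

## 5. Conclusion

For polynomially bounded disturbances and almost all couplings, cycles in a linear quadratic network game require neither additional messages nor additional controller states. For single-output agents the strategies remain strictly proper, and their order is optimal in that class. In strongly monotone games whose agents satisfy Assumption 3.2, feedthrough removes all exceptional couplings.

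Two questions remain open. One is whether Assumption 3.2 can be dropped at the same order. The other is how to compute the gains efficiently and with useful robustness margins.

## 6. Appendix

*Choice of the static gain and the directions in Theorem 2*

**Lemma 2.** *Under the assumptions of Theorem 2, let the graph be strongly connected. There are real directions $\mathbf f_\beta$ and a real block diagonal $L$ such that all determinants (10) with $T\ne\emptyset$ are nonzero. In addition, $\Phi_\emptyset=\det(I-L\bar R)$ can be made zero or nonzero, as desired.*

*Proof.* *Step 1: eigenvectors.* Fix an agent and $\lambda\in\mathbb D$. Let $v=\operatorname{col}(v_1,v_2)$ be an eigenvector of $\mathcal A$ at $\lambda$. Then

$$(\lambda I-\mathsf Z)v_1=\mathsf B\mathcal Cv.\tag{12}$$

We have $\mathcal Cv\ne0$. For $v_2=0$ this is detectability. For $v_2\ne0$, Assumption 2.3 makes $\lambda I-\mathsf Z$ invertible, so $\mathcal Cv=0$ would give $v_1=0$ and $\Gamma v_2=0$, contradicting observability of $(\Gamma,G)$.

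A left eigenvector $\ell^{\mathsf T}$ of $\mathsf Z$ at $\lambda$ satisfies $\ell^{\mathsf T}\mathsf B\ne0$. Otherwise it would be a left eigenvector of $\mathsf A$ that violates stabilizability. Finally, (12) gives $\ell^{\mathsf T}\mathsf B\mathcal Cv=0$.

*Step 2: each $\Phi_T$ is a nonzero polynomial in $L$ and the directions.* Complex values may be used to prove this. Let $U$ be the span of the $\mathbf c_\beta$ for the $\mathcal A$-blocks in $T$. Let $Y$ be the common kernel of the $\mathbf b_\beta^{\mathsf T}$ for the $\mathsf Z$-blocks in $T$. By Step 1, both families are independent and $U\subseteq Y$. Both spaces split over the agents.

Let $P$ be the orthogonal projection onto $Y\cap U^\perp$, and take $L=-P$. Choose $\mathbf f_\beta=\overline{\mathbf c_\beta}$ for the $\mathcal A$-blocks, and let the directions of the $\mathsf Z$-blocks form a basis of $Y^\perp$. A kernel vector $(y,\tau)$ of the matrix in (10) then satisfies

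$$y\in Y,\qquad\bar Ry\perp U,\qquad Py=-P\bar Ry.$$

Consequently $\langle y,\bar Ry\rangle=-\|Py\|^2$. Assumption 3.1 gives $y=0$, and independence gives $\tau=0$.

Now fix real directions such that every $\Phi_T$ remains a nonzero polynomial in $L$. A generic real $L$ settles the case $\Phi_\emptyset\ne0$.

*Step 3: $\Phi_\emptyset$ is irreducible over $\mathbb C$.* Near $L=0$, put

$$W=\bar R(I-L\bar R)^{-1}=\sum_{k\ge0}\bar R(L\bar R)^k.$$

The graph is strongly connected, the diagonal of $\bar R$ is positive, and the diagonal blocks of $L$ are full. Hence the expansion of every entry of $W$ contains a nonzero product of entries of $\bar R$ and $L$. A shortest such product cannot cancel, since a nonzero reordering of its $L$-factors would yield a shorter one. Thus no entry of $W$ vanishes identically.

For free entries of $L$,

$$\frac{\partial\log\Phi_\emptyset}{\partial L_{ab}}=-W_{ba},\qquad\frac{\partial^2\log\Phi_\emptyset}{\partial L_{ab}\,\partial L_{cd}}=-W_{bc}W_{da}.$$

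The first identity shows that $\Phi_\emptyset$, which is affine in each entry, depends on every entry. Two nonconstant factors would have to involve disjoint sets of entries. The second identity rules this out.

*Step 4: a real point with $\Phi_\emptyset=0$.* Let $T\ne\emptyset$. Since $\Phi_T$ is also affine in each entry of $L$, divisibility by $\Phi_\emptyset$ would make the two polynomials proportional.

Take $\beta\in T$ and a vector $a$ supported on the agent of $\beta$. A column operation shows that $\Phi_T$ is invariant under $L\mapsto L+\mathbf c_\beta a^{\mathsf T}$. In contrast, $\Phi_\emptyset(\mathbf c_\beta a^{\mathsf T})=1-a^{\mathsf T}\bar R\mathbf c_\beta$ depends on $a$, because $\mathbf c_\beta\ne0$ and $\bar R_{ii}$ is invertible. So $\Phi_\emptyset$ does not divide $\Phi_T$.

Single out one entry $l$ of $L$, and write $\Phi_\emptyset=\alpha+l\gamma$ and $\Phi_T=\alpha_T+l\gamma_T$. By irreducibility,

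$$\alpha_T\gamma-\alpha\gamma_T=\gamma\Phi_T-\gamma_T\Phi_\emptyset$$

is a nonzero polynomial in the other entries. Choose real values of those entries at which $\gamma$ and all these polynomials are nonzero, and set $l=-\alpha/\gamma$. ∎
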